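\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,microtype}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Oo}{\Omega^{\rm o}}
\DeclareMathOperator{\rmint}{int}
\allowdisplaybreaks

\title{Second-order stationary points of nonconvex conic optimization
with an optimal number of Cholesky factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

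\begin{abstract}
We study the cost of computing an $(\epsilon,\sqrt\epsilon)$-second-order stationary point of a nonconvex function of $n$ variables subject to linear equations and a conic constraint. The Newton-CG based barrier method of He and Lu needs $\cO(\epsilon^{-3/2})$ Cholesky factorizations and $\tO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\})$ operations of matrix-vector type. Under the same assumptions, we reduce the first count to $\cO(\epsilon^{-1})$ and retain the second. When a factorization is charged as $n$ operations, a variant of our method reduces the total cost from $\tO(n\epsilon^{-3/2})$ to $\tO(n\epsilon^{-1}+n^{1/3}\epsilon^{-3/2})$. We also prove a lower bound for all randomized methods that access the cone through its barrier. Together, these results show that $\Theta(\epsilon^{-1}/\ln\epsilon^{-1})$ factorizations are necessary and sufficient given $\tO(\epsilon^{-a})$ other operations, for any fixed $a>7/4$, and that the optimal total cost is $\Theta(n/(\epsilon\ln n))$ for $\epsilon^{-1}\le n\le e^{c/\epsilon}$, where $c>0$ is a constant.
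\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the problem
\begin{equation}\label{prob}
\min_x\{f(x):Ax=b,\ x\in\cK\}.
\end{equation}
Here $A\in\bR^{m\times n}$ has rank $m<n$, and the convex cone $\cK\subseteq\bR^n$ is closed, pointed and solid. The set $\Oo=\{x\in\rmint\cK:Ax=b\}$ is nonempty, and $f$ is twice continuously differentiable around each of its points, but need not be convex. The cone is described by a self-concordant barrier $B$ with parameter $\vartheta$. We ask how much work is needed to find an approximate second-order stationary point (SOSP) of \eqref{prob}.

For unconstrained problems with a Lipschitz Hessian, this question is well understood. Cubic regularization \cite{NP06} finds an $(\epsilon,\sqrt\epsilon)$-SOSP in $\cO(\epsilon^{-3/2})$ iterations, which is optimal \cite{CDHS20}. The Newton-conjugate gradient (Newton-CG) methods of \cite{CRRW21,ROW20} attain this count with $\tO(\epsilon^{-7/4})$ gradients and Hessian-vector products, and the exponent $7/4$ is now known to be optimal for gradient methods in high dimension \cite{Zhang26,Zhou26}. In moderate dimension it pays to reuse an old Hessian \cite{DCJ23}. Adil, Bullins, Sidford and Zhang \cite{ABSZ25} used it as a preconditioner and found a first-order stationary point (FOSP) with $\tO(n+n^{1/3}\epsilon^{-3/2})$ gradients; see \cite{MP26,Wu26} for refinements and lower bounds.

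Barrier methods with $\cO(\epsilon^{-3/2})$ iterations were obtained for nonnegativity constraints in \cite{BCY15,HLY19,OW21}, and for general cones by Dvurechensky and Staudigl \cite{DS21} and by He and Lu \cite{HL23}. The method of \cite{DS21} solves a cubic subproblem in each iteration. The method of \cite{HL23}, which is the work closest to ours, needs
\[
\cO(\epsilon^{-3/2})\ \text{Cholesky factorizations}\quad\text{and}\quad
\tO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\})\ \text{other fundamental operations}.
\]
It was extended to nonlinear equations in \cite{HHL23}. With dense linear algebra, one factorization costs about as much as $n$ matrix-vector products. The factorizations, which unconstrained Newton-CG methods do not need, are therefore a bottleneck.

Saving factorizations in interior-point methods is an idea that goes back to Karmarkar \cite{K84}. For convex problems, Vladu \cite{V23} maintained a preconditioner from gradients of a strongly self-concordant barrier. Gatmiry and Mhammedi \cite{GM23} used the slow motion of the iterates in online convex optimization to invert the barrier Hessian only occasionally. For \eqref{prob} with $\cK=\bR^n_+$, Su et al.\ \cite{Su26} used low-rank updates within a first-order method that takes $\tO(\epsilon^{-2})$ iterations. For general cones, we know of no improvement on the operation complexity of \cite{HL23}, and of no lower bound on the number of factorizations.

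Let $F$ denote the number of factorizations, $N$ the number of fundamental operations, and $W=N+nF$ the total cost (see Section~\ref{sec:prelim}). Under the assumptions of \cite{HL23}, and for the notion of SOSP introduced there, we prove the following.
\begin{itemize}
\item An $(\epsilon,\sqrt\epsilon)$-SOSP can be found with high probability in $\cO(\epsilon^{-3/2})$ iterations, with
\[
F=\cO(\epsilon^{-1}),\qquad N=\tO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\}).
\]
For any integer $R\ge1$, one can have $F=\cO(1+\epsilon^{-1}/R)$ at the price of a factor $3^R$ in $N$. The method does not need to know any Lipschitz constant.
\item A variant has $W=\tO(n\epsilon^{-1}+n^{1/3}\epsilon^{-3/2})$. Up to logarithms, this improves on \cite{HL23} by the factor $\min\{n^{2/3},\epsilon^{-1/2}\}$.
\item Every randomized method that accesses $\cK$ through $B$ has $W=\Omega(n/(\epsilon\ln n))$ when $\epsilon\ln n$ is small. This holds even if $f$ is known, $\vartheta$ is an absolute constant, and only an FOSP is sought. Hence our method, with a suitable $R$, has the optimal order of $F$, and also the optimal order of $W$ when $n\ge\epsilon^{-1}$.
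\end{itemize}
The upper bounds come from replacing $B$ by one fixed quadratic model on a ball of constant radius in the local norm. Each exit from such a ball lowers the barrier objective by $\Omega(\epsilon)$. For the lower bound we build a cone that hides $\Omega(1/(\epsilon\ln n))$ random linear systems, which must be solved one after another.

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:opt} gives conditions for approximate stationarity. The method is described in Section~\ref{sec:alg}. The upper and lower bounds are proved in Section~\ref{sec:cplx}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\cK^*$ for the dual cone. We put $\ell=n-m$ and fix $Z\in\bR^{n\times\ell}$ whose columns are a basis of $\ker A$. The symbol $\tO$ hides powers of the logarithms of $n$, $1/\epsilon$, the inverse failure probability and the problem constants. Arithmetic is exact.

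A \emph{fundamental operation} is an evaluation of the value, the gradient or a Hessian-vector product of $f$ or $B$, a product of a stored matrix with a vector, or a triangular substitution. A \emph{factorization} is a Cholesky factorization of order at most $n$, including, where needed, the evaluation of $\nabla^2B(x)$ and $Z^T\nabla^2B(x)Z$. We count the computation of $Z$ as one factorization. Vector operations of cost $\cO(n)$ are not counted.

The function $B$ is a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\cK$, with $\vartheta\ge1$. Thus $B$ is convex and $C^3$ on $\rmint\cK$, tends to infinity at the boundary, and satisfies $|D^3B(x)[h,h,h]|\le2(D^2B(x)[h,h])^{3/2}$ and $B(tx)=B(x)-\vartheta\ln t$. Its local norms are
\[
\|v\|_x=(v^T\nabla^2B(x)v)^{1/2},\quad
\|v\|_x^*=(v^T[\nabla^2B(x)]^{-1}v)^{1/2},\quad
\|H\|_x^*=\max_{\|v\|_x\le1}\|Hv\|_x^*.
\]
The next facts are standard; see \cite[Chapter~2]{NN94} and \cite[Lemma~1]{HL23}.

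\begin{lemma}\label{lem:barrier}
Let $z\in\rmint\cK$.
\begin{enumerate}[{\rm (i)}]
\item $\|\nabla B(z)\|_z^*=\|z\|_z=\sqrt\vartheta$.
\item If $r=\|x-z\|_z<1$, then $x\in\rmint\cK$ and
$(1-r)^2\nabla^2B(z)\preceq\nabla^2B(x)\preceq(1-r)^{-2}\nabla^2B(z)$.
\item If $\|w+\nabla B(z)\|_z^*\le1$, then $w\in\cK^*$.
\end{enumerate}
\end{lemma}

Our method needs the local norm only up to a constant factor.

\begin{definition}[{\bf scaling}]
A matrix $P\in\bR^{n\times\ell}$ is a scaling at $z\in\Oo$ if $AP=0$ and $\|P^T\nabla^2B(z)P-I\|\le1/8$.
\end{definition}

The range of a scaling is $\ker A$. One factorization produces a scaling, namely
\begin{equation}\label{chol}
P=ZC^{-T},\qquad\text{where } Z^T\nabla^2B(z)Z=CC^T.
\end{equation}
A scaling can also be carried to a nearby point by one step of the classical Newton--Schulz iteration \cite{H08}.

\begin{lemma}\label{lem:scaling}
Let $P$ be a scaling at $z\in\Oo$, let $\|u\|\le1/16$, and put $x=z+Pu$.
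\begin{enumerate}[{\rm (i)}]
\item $x\in\Oo$, $\|x-z\|_z\le1/15$, and $\frac23I\preceq P^T\nabla^2B(x)P\preceq\frac43I$.
\item The following matrix is a scaling at $x$:
\begin{equation}\label{NS}
P^+=\tfrac12P\big(3I-P^T\nabla^2B(x)P\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|Pu\|_z\le\sqrt{9/8}/16\le1/15$. Statement (i) follows from Lemma~\ref{lem:barrier}(ii), because $\frac78(\frac{14}{15})^2\ge\frac23$ and $\frac98(\frac{15}{14})^2\le\frac43$. For (ii), let $E=P^T\nabla^2B(x)P-I$, so that $\|E\|\le1/3$ and $P^+=P(I-E/2)$. Then $AP^+=0$, and
\[
(P^+)^T\nabla^2B(x)P^+-I=(I-E/2)^2(I+E)-I=-\tfrac34E^2+\tfrac14E^3
\]
has norm at most $\frac1{12}+\frac1{108}<\frac18$.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

We use the notions of He and Lu \cite[Definitions~2 and~3, Remark~1(ii)]{HL23} without change. Throughout, $\epsilon\in(0,1)$.

\begin{definition}[{\bf approximate stationary points}]
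A point $x\in\Oo$ is an $\epsilon$-FOSP of \eqref{prob} if, for some $\lambda\in\bR^m$,
\[
\nabla f(x)+A^T\lambda\in\cK^*,\qquad\|\nabla f(x)+A^T\lambda\|_x^*\le\epsilon.
\]
It is an $(\epsilon,\sqrt\epsilon)$-SOSP if, in addition, $d^T\nabla^2f(x)d\ge-\sqrt\epsilon\|d\|_x^2$ for all $d\in\ker A$.
\end{definition}

For $\mu>0$, let $\phi_\mu=f+\mu B$. Given a \emph{center} $z\in\Oo$ and a scaling $P$ at $z$, define the model
\begin{equation}\label{psi}
\psi(u)=f(z+Pu)+\mu\big(B(z)+\nabla B(z)^TPu+2\|u\|^2\big),\qquad\|u\|\le1/16.
\end{equation}
It keeps $f$ exactly and evaluates $B$ only at $z$. With $x=z+Pu$,
\begin{equation}\label{dpsi}
\nabla\psi(u)=P^T(\nabla f(x)+\mu\nabla B(z))+4\mu u,\qquad
\nabla^2\psi(u)=P^T\nabla^2f(x)P+4\mu I.
\end{equation}
The model is accurate enough on its whole domain, although the radius of this domain does not shrink with $\epsilon$.

\begin{theorem}[{\bf sufficient conditions}]\label{thm:suff}
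Let $0<\mu\le\epsilon/(12\sqrt\vartheta)$, $\|u\|\le1/16$ and $x=z+Pu$.
\begin{enumerate}[{\rm (i)}]
\item $\psi(0)=\phi_\mu(z)$ and $\phi_\mu(x)\le\psi(u)-\mu\|u\|^2$.
\item If $\|\nabla\psi(u)\|\le\mu/2$, then $x$ is an $\epsilon$-FOSP.
\item If moreover $\lambda_{\min}(\nabla^2\psi(u))\ge-\sqrt\epsilon/3$, then $x$ is an $(\epsilon,\sqrt\epsilon)$-SOSP.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taylor's formula and Lemma~\ref{lem:scaling}(i), applied along $[z,x]$, give $B(x)\le B(z)+\nabla B(z)^TPu+\frac23\|u\|^2$. Compare this with \eqref{psi}.

(ii) Let $w=\nabla f(x)+\mu\nabla B(z)$. By \eqref{dpsi}, $\|P^Tw\|\le\mu/2+\mu/4$. By least-squares duality,
\[
\min_\lambda\|w+A^T\lambda\|_z^*=\max\{w^Td:Ad=0,\ \|d\|_z\le1\}\le\sqrt{8/7}\,\|P^Tw\|\le\mu.
\]
Let $\lambda$ attain the minimum. Lemma~\ref{lem:barrier}(iii) gives $(\nabla f(x)+A^T\lambda)/\mu\in\cK^*$. Parts (i) and (ii) of that lemma give
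\[
\|\nabla f(x)+A^T\lambda\|_x^*\le\tfrac{15}{14}\|\nabla f(x)+A^T\lambda\|_z^*\le\tfrac{15}{14}(1+\sqrt\vartheta)\mu\le\epsilon.
\]

(iii) Write $d\in\ker A$ as $d=Pv$. By \eqref{dpsi} and Lemma~\ref{lem:scaling}(i),
\[
d^T\nabla^2f(x)d\ge-(\sqrt\epsilon/3+4\mu)\|v\|^2\ge-\tfrac23\sqrt\epsilon\|v\|^2\ge-\sqrt\epsilon\|d\|_x^2.\qedhere
\]
\end{proof}

The lower bound will use the following observation.

\begin{proposition}[{\bf a necessary condition}]\label{prop:nec}
If $x$ is an $\epsilon$-FOSP, then $\nabla f(x)^T(x-x')\le\sqrt\vartheta\,\epsilon$ for every feasible $x'$.
\end{proposition}

\begin{proof}
With $w=\nabla f(x)+A^T\lambda\in\cK^*$, the left side equals $w^T(x-x')\le w^Tx\le\|w\|_x^*\|x\|_x$. Now use Lemma~\ref{lem:barrier}(i).
\end{proof}

\section{A Newton-CG based barrier method with few factorizations}\label{sec:alg}

The method applies damped Newton steps to the model \eqref{psi}. We first describe how a direction is computed, and then the method itself.

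\subsection{A preconditioned conjugate gradient oracle}

Algorithm~\ref{alg:cg} combines the roles of the capped CG method of \cite{ROW20} and of the randomized Lanczos method \cite{KW92}. Its preconditioner is built from an approximation $\bar H$ of the Hessian $H$, an idea we take from \cite{ABSZ25}. The choice $\bar H=0$ means no preconditioning.

\begin{algorithm}[ht]
\caption{A preconditioned CG oracle}\label{alg:cg}
{\small
\emph{Input:} symmetric $H,\bar H\in\bR^{\ell\times\ell}$, $g\in\bR^\ell$, $\mu,\sigma>0$, $\kappa\ge1$, $\delta'\in(0,1)$. Put $\omega=\kappa\sigma$ and $\gamma=1/(4\kappa)$.
\begin{enumerate}
\item If $\bar H+2\omega I$ is not positive definite, take $v\ne0$ with $v^T(\bar H+2\omega I)v\le0$ and go to Step 5. Otherwise let $\bar H+3\omega I=\Gamma\Gamma^T$ be the Cholesky factorization, and let $G=\Gamma^{-1}(H+2\sigma I)\Gamma^{-T}$.
\item If $\|g\|>\mu/2$, put $r=-\Gamma^{-1}g$ and $\zeta=\mu/(4\|\Gamma\|_F\|r\|)$. Otherwise draw $r$ uniformly from the unit sphere and put $\zeta=\delta'/\sqrt n$. Let $J=\lceil\gamma^{-1/2}\ln(2/(\zeta\sqrt\gamma))\rceil$.
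\item Run the Lanczos process to obtain $\cV={\rm span}\{r,Gr,\dots,G^Jr\}$. If some nonzero $w\in\cV$ has $w^TGw\le\gamma\|w\|^2$, put $v=\Gamma^{-T}w$ and go to Step 5.
\item Compute $w$ by $J$ steps of CG for $Gw=r$, started at $0$ and stopped early if the residual vanishes. If $\|Gw-r\|>\zeta\|r\|$, return FAIL. Otherwise return SOL with $d=\Gamma^{-T}w$ if $\|g\|>\mu/2$, and return CERT if $\|g\|\le\mu/2$.
\item If $v^THv\le-\sigma\|v\|^2$, return NC with $v$. Otherwise return FAIL.
\end{enumerate}}
\end{algorithm}

The matrices $H$ and $G$ are used only through products with vectors, and a call makes $\cO(\min\{n,J\})$ such products. In Step 1, the vector $v$ is obtained from the first nonpositive pivot of an attempted Cholesky factorization. Step 3 is carried out in the same way on the tridiagonal Lanczos matrix minus $\gamma I$. Step 4 is well defined because $G$ is then positive definite on $\cV$. Note also that $\zeta<1$ in both cases of Step 2.

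\begin{theorem}\label{thm:cg}
Algorithm~\ref{alg:cg} has the following properties.
\begin{enumerate}[{\rm (i)}]
\item If it returns SOL, then $d\neq0$, $\|(H+2\sigma I)d+g\|\le\mu/4$ and $-g^Td=d^T(H+2\sigma I)d\ge0$.
\item If $\lambda_{\min}(H)\le-2\sigma$, it returns CERT with probability at most $\delta'$.
\item If $\|H-\bar H\|\le\kappa\sigma$, it does not return FAIL.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $(H+2\sigma I)d+g=\Gamma(Gw-r)$, whose norm is at most $\|\Gamma\|_F\zeta\|r\|=\mu/4$. As $\|g\|>\mu/2$, this forces $d\ne0$. The CG residual is orthogonal to $w$, so $r^Tw=w^TGw\ge0$, which is the last claim.

(ii) The CG residual is $r-Gw=\pi(G)r$ with $\pi(t)=\prod_i(1-t/\theta_i)$, where the $\theta_i$ are Ritz values of $G$ on a subspace of $\cV$. They are positive, so $\pi\ge1$ on $(-\infty,0]$. By hypothesis, $G$ has a unit eigenvector $e$ with a nonpositive eigenvalue, and $e$ does not depend on $r$. The output CERT implies $|e^Tr|\le\|\pi(G)r\|\le\zeta$. For $r$ uniform on the unit sphere of $\bR^\ell$, this has probability at most $\zeta\sqrt\ell\le\delta'$.

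(iii) Since $\sigma\le\omega$ and $\|H-\bar H\|\le\omega$,
\[
H+2\sigma I\preceq\Gamma\Gamma^T\preceq H+4\omega I
\]
whenever $\Gamma$ is defined. A vector $v$ from Step 1 satisfies $v^THv\le-\omega\|v\|^2$. A vector $v$ from Step 3 satisfies
\[
v^T(H+2\sigma I)v\le\gamma v^T\Gamma\Gamma^Tv\le\gamma v^THv+\sigma\|v\|^2,
\]
so $(1-\gamma)v^THv\le-\sigma\|v\|^2$. In both cases Step 5 returns NC.

If Step 4 is reached, the compression $G_\cV$ of $G$ to $\cV$ has its spectrum in $(\gamma,1]$. Since $G_\cV^ir=G^ir$ for $i\le J$, the first $J$ CG iterates and residuals for $G$ and $G_\cV$ coincide. The standard CG estimate \cite[Section~5.1]{NW06} gives
\[
\|Gw-r\|\le\frac2{\sqrt\gamma}\Big(\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\Big)^J\|r\|\le\frac2{\sqrt\gamma}e^{-2J\sqrt\gamma}\|r\|\le\zeta\|r\|.\qedhere
\]
\end{proof}

\subsection{The barrier method}

Algorithm~\ref{alg:main} runs in \emph{stages}. During a stage the center $z$, the scaling $P$ and the model $\psi$ are fixed. Steps are cut off at a radius of order $\sqrt\epsilon$, as in the trust-region method of \cite{HLY19}. The numbers $L$ and $\kappa$ estimate unknown constants and are doubled when they prove too small.

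\begin{algorithm}[ht]
\caption{A Newton-CG based barrier method with few factorizations}\label{alg:main}
{\small
\emph{Input:} $\epsilon,\delta,\beta\in(0,1)$, $x^0\in\Oo$, $L_0\ge6/\beta$, an integer $R\ge1$, and Option I or II.

Set $\mu=(1-\beta)\epsilon/(12\sqrt\vartheta)$, $q=\lceil n^{2/3}\rceil$, $L=L_0$, $\kappa=1$, $\bar H=0$, $z=x^0$, $u=0$, $i=0$. Compute $P$ by \eqref{chol}.

For $k=1,2,\dots$, with $\psi$ given by \eqref{psi} for the current $z$ and $P$:
\begin{enumerate}
\item Put $\sigma=\frac16\min\{\sqrt{L\mu},\sqrt\epsilon\}$, $\rho=\sigma/L$, $g=\nabla\psi(u)$ and $H=\nabla^2\psi(u)$. Under Option II, if this is the first iteration of a stage or $q$ divides $k$, form and store $\bar H\leftarrow H$.
\item Call Algorithm~\ref{alg:cg} with $\delta'=\delta/(2k^2)$.\\
CERT: output $z+Pu$ and stop.\\
FAIL: set $\kappa\leftarrow2\kappa$ and start the next iteration.\\
NC: put $h=\pm\rho v/\|v\|$, with the sign chosen so that $g^Th\le0$.\\
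SOL: put $h=\min\{1,\rho/\|d\|\}d$.
\item Accept the step and set $u\leftarrow u+h$ if
\begin{equation}\label{test}
\psi(u+h)\le\psi(u)-\sigma\|h\|^2/6\quad\text{and}\quad\big(\|h\|=\rho\ \text{ or }\ \|\nabla\psi(u+h)\|\le\mu/2\big).
\end{equation}
Otherwise set $L\leftarrow2L$.
\item If $\|u\|\ge1/32$, the stage is complete. Set $z\leftarrow z+Pu$, $u\leftarrow0$ and $i\leftarrow i+1$. Obtain a scaling at the new center by \eqref{chol} if $R$ divides $i$, and by \eqref{NS} otherwise.
\end{enumerate}}
\end{algorithm}

\begin{remark}
The scalings are never formed. A product with \eqref{NS} is evaluated recursively, using Hessian-vector products of $B$ at the stored centers. For $R=1$ this formula is not used. If a multiplier $\lambda$ is wanted, it is obtained at the end from the least-squares problem in the proof of Theorem~\ref{thm:suff}, with $\cO(1)$ further factorizations.
\end{remark}

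\section{Complexity results}\label{sec:cplx}

The upper bounds are proved under the following assumption, in which $x^0$, $\beta$ and $\mu$ are those of Algorithm~\ref{alg:main}.

\begin{assumption}\label{asm}
\begin{enumerate}[{\rm (a)}]
\item There are $\bar\mu\ge\mu$ and $\underline\phi\in\bR$ such that $\phi_{\tilde\mu}\ge\underline\phi$ on $\Oo$ for all $\tilde\mu\in(0,\bar\mu]$. Put $\cS=\bigcup_{\tilde\mu\in(0,\bar\mu]}\{x\in\Oo:\phi_{\tilde\mu}(x)\le\phi_{\tilde\mu}(x^0)\}$.
\item There is $L_H>0$ such that $\|\nabla^2f(x')-\nabla^2f(x)\|_x^*\le L_H\|x'-x\|_x$ whenever $x\in\cS$, $x'\in\Oo$ and $\|x'-x\|_x\le\beta$.
\item There are $U_g,U_H$ such that $\|\nabla f(x)\|_x^*\le U_g$ and $\|\nabla^2f(x)\|_x^*\le U_H$ on $\cS$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption~1]{HL23}, since our $\mu$ is smaller than the one used there. We do not need $\cS$ to be bounded. As in \cite{HL23}, the initial gap is measured by
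\[
\Delta=f(x^0)+\bar\mu\max\{B(x^0),0\}-\underline\phi\ \ge\ \phi_\mu(x^0)-\underline\phi.
\]
Bounds stated in terms of $n$ and $\epsilon$ alone treat $\vartheta,\beta,\Delta,L_0,L_H,U_g,U_H$ as constants.

\subsection{Iteration complexity}

\begin{lemma}\label{lem:model}
In every iteration of Algorithm~\ref{alg:main}, $P$ is a scaling at $z$, the point $x=z+Pu$ lies in $\cS$, $\|g\|\le2U_g+1$ and $\|H\|\le2U_H+1$. Moreover, every $h$ with $\|h\|\le\rho$ satisfies $\|u+h\|\le1/16$ and
\begin{equation}\label{lip}
\|\nabla^2\psi(u+h)-H\|\le2L_H\|h\|.
\end{equation}
\end{lemma}

\begin{proof}
Each iteration starts with $\|u\|<1/32$, and $\rho\le1/(6L_0)\le\beta/36$. Hence $\|u+h\|\le1/16$. By Lemma~\ref{lem:scaling} and induction, $z\in\Oo$ and $P$ is a scaling at $z$. Accepted steps decrease $\psi$, so Theorem~\ref{thm:suff}(i) gives
\begin{equation}\label{descent}
\phi_\mu(z+Pu)+\mu\|u\|^2\le\psi(u)\le\psi(0)=\phi_\mu(z)
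\end{equation}
for every $u$ reached in a stage, including the last. By induction over the stages, $\phi_\mu(x)\le\phi_\mu(x^0)$, and so $x\in\cS$.

By Lemma~\ref{lem:scaling}(i), $\|Ph\|_x\le\sqrt{4/3}\|h\|\le\beta$. Likewise, $\|P^Tw\|\le\sqrt{4/3}\|w\|_x^*$ for every vector $w$, and $\|P^TEP\|\le\frac43\|E\|_x^*$ for every matrix $E$. The remaining claims follow from \eqref{dpsi}, Assumption~\ref{asm}(b,c), $\mu\sqrt\vartheta\le1/12$ and $(4/3)^{3/2}<2$.
\end{proof}

\begin{lemma}\label{lem:estimates}
Throughout Algorithm~\ref{alg:main}, $L\le\bar L$ and $\kappa\le\bar\kappa$, where
\[
\bar L=\max\{L_0,2L_H\},\qquad
\bar\kappa=\begin{cases}12(2U_H+1)/\sqrt\mu&\text{under Option I},\\ 2q\bar L/L_0&\text{under Option II}.\end{cases}
\]
\end{lemma}

\begin{proof}
For the first bound it suffices to show that \eqref{test} holds when $L\ge L_H$. An NC step has $g^Th+\frac12h^THh\le-\frac\sigma2\|h\|^2$. For a SOL step $h=\alpha d$ with $\alpha\in(0,1]$, Theorem~\ref{thm:cg}(i) gives
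\[
g^Th+\tfrac12h^THh=-(\alpha-\alpha^2/2)\,d^T(H+2\sigma I)d-\sigma\|h\|^2\le-\sigma\|h\|^2.
\]
In both cases, \eqref{lip} and $L_H\|h\|\le L\rho=\sigma$ yield
\[
\psi(u+h)-\psi(u)\le-\tfrac\sigma2\|h\|^2+\tfrac{L_H}3\|h\|^3\le-\tfrac\sigma6\|h\|^2.
\]
If $\|h\|<\rho$, then $h=d$ is a SOL step, and
\[
\|\nabla\psi(u+h)\|\le\|g+Hd\|+L_H\|d\|^2\le\frac\mu4+2\sigma\rho+L\rho^2=\frac\mu4+\frac{3\sigma^2}L\le\frac\mu2.
\]
Thus \eqref{test} holds.

By Theorem~\ref{thm:cg}(iii), $\kappa$ is doubled only when $\kappa<\|H-\bar H\|/\sigma$. Under Option I, $\bar H=0$ and $\sigma\ge\sqrt\mu/6$, so this ratio is at most $\bar\kappa/2$ by Lemma~\ref{lem:model}. Under Option II, $\bar H$ was formed in the current stage, fewer than $q$ iterations ago. As $L$ grows, $\sigma$ does not decrease and $\rho$ does not increase. Every earlier step therefore has length at most $\sigma/L_0$, with the current $\sigma$. Applying \eqref{lip} to each accepted step since $\bar H$ was formed gives $\|H-\bar H\|/\sigma\le2qL_H/L_0\le\bar\kappa/2$.
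\end{proof}

\begin{theorem}\label{thm:iter}
Suppose that Assumption~\ref{asm} holds, and let
\[
K_1=\frac{1024\Delta}\mu,\qquad
K_2=1296\Delta\max\Big\{\frac{\bar L^{1/2}}{\mu^{3/2}},\frac{\bar L^2}{\epsilon^{3/2}}\Big\},\qquad
K=K_1+2K_2+\log_2(\bar\kappa\bar L)+2.
\]
\begin{enumerate}[{\rm (i)}]
\item Algorithm~\ref{alg:main} completes at most $K_1$ stages.
\item It stops after at most $K$ iterations.
\item Its output is always an $\epsilon$-FOSP, and is an $(\epsilon,\sqrt\epsilon)$-SOSP with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{descent}, a completed stage lowers $\phi_\mu$ by at least $\mu/1024$.

(ii) Call an accepted step \emph{long} if $\|h\|=\rho$, and \emph{short} otherwise. A long step lowers $\psi$ by at least
\[
\frac{\sigma^3}{6L^2}\ge\frac1{1296}\min\{\bar L^{-1/2}\mu^{3/2},\bar L^{-2}\epsilon^{3/2}\}.
\]
By \eqref{descent}, $\psi(0)-\psi(u)\le\phi_\mu(z)-\phi_\mu(z+Pu)$ in each stage. The decreases of the models thus sum to at most $\Delta$, and there are at most $K_2$ long steps.

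After a short step we have $\|\nabla\psi(u)\|\le\mu/2$. The next accepted step of the same stage, if any, is then of type NC and hence long. So there are at most $K_2+K_1+1$ short steps. Every other iteration, except the last, doubles $L$ or $\kappa$. By Lemma~\ref{lem:estimates} this happens at most $\log_2(\bar\kappa\bar L)$ times.

(iii) CERT is returned only if $\|g\|\le\mu/2$, so Theorem~\ref{thm:suff}(ii) applies. Apply Theorem~\ref{thm:cg}(ii) in each iteration, conditionally on the past. The probability of stopping with $\lambda_{\min}(H)\le-2\sigma$ is then at most $\sum_k\delta/(2k^2)\le\delta$. Since $2\sigma\le\sqrt\epsilon/3$, Theorem~\ref{thm:suff}(iii) completes the proof.
\end{proof}

\begin{remark}
For fixed $\beta$ and $L_0$, and $L_H\ge1$, the leading term of $K$ is $\cO(\Delta(L_H^{1/2}\vartheta^{3/4}+L_H^2)\epsilon^{-3/2})$. The corresponding bound in \cite{HL23} is $\cO(\Delta L_H^2\vartheta\epsilon^{-3/2})$, and there it is also the bound on factorizations. Here the factorizations are governed by $K_1=\cO(\Delta\sqrt\vartheta/\epsilon)$, which does not involve $L_H$.
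\end{remark}

\subsection{Operation complexity}

\begin{theorem}\label{thm:oper}
Suppose that Assumption~\ref{asm} holds.
\begin{enumerate}[{\rm (i)}]
\item Under Option I, Algorithm~\ref{alg:main} uses $\cO(K)$ values and gradients of $f$, and at most
\[
\bar N=\tO\big(K\min\{n,(1+U_H)^{1/2}\mu^{-1/4}\}\big)
\]
Hessian-vector products of $f$. Moreover, $F\le2+K_1/R$ and $N=\cO(3^R\bar N)$. In particular, for $R=1$,
\[
F=\cO(\epsilon^{-1}),\qquad N=\tO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\}).
\]
\item Under Option II with $R=1$, counting also the factorizations made in Algorithm~\ref{alg:cg},
\[
W=\tO\big(n(1+K_1)+(\bar L/L_0)^{1/2}n^{1/3}K\big)=\tO(n\epsilon^{-1}+n^{1/3}\epsilon^{-3/2}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever Step 2 of Algorithm~\ref{alg:cg} is reached, Lemma~\ref{lem:model} gives $\omega I\preceq\Gamma\Gamma^T\preceq(2U_H+1+3\omega)I$, where $\omega\ge\sqrt\mu/6$. Hence
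\[
\frac1\zeta\le\sqrt n\,\max\Big\{\frac{4(2U_g+1)}\mu\Big(3+\frac{6(2U_H+1)}{\sqrt\mu}\Big)^{1/2},\ \frac{2K^2}\delta\Big\}.
\]
So $J=\tO(\sqrt{\bar\kappa})$, and a call makes $\tO(\min\{n,\sqrt{\bar\kappa}\})$ products with $H$ or $G$. By \eqref{dpsi}, each takes one Hessian-vector product of $f$, two products with $P$ or $P^T$, and at most two substitutions. The rest of an iteration, apart from forming $\bar H$ and the factorizations, takes $\cO(1)$ values, gradients and products with $P$ or $P^T$.

A product with \eqref{chol} or its transpose takes two fundamental operations. A product with \eqref{NS} or its transpose takes three products with the previous scaling or its transpose, and one Hessian-vector product of $B$. After $j\le R-1$ consecutive uses of \eqref{NS}, a product thus costs $(5\cdot3^j-1)/2\le3^R$ operations.

(i) Here $\Gamma=\sqrt{3\omega}I$, so Algorithm~\ref{alg:cg} needs no factorization. One is charged for $Z$, one is made at $x^0$, and one is made after every $R$ completed stages. The claims follow from the counts above and Theorem~\ref{thm:iter}.

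(ii) The matrix $\bar H$ is formed at most $K_1+1+K/q$ times, with $\cO(n)$ operations each time. Step 1 of Algorithm~\ref{alg:cg} takes at most two factorizations, and its result is reused until $\bar H$ or $\omega$ changes. The number $\omega$ changes at most $\log_2(\bar\kappa\bar L)$ times. Therefore
\[
W=\tO\big(n(1+K_1+K/q)+K\sqrt{\bar\kappa}\big).
\]
It remains to insert $q=\lceil n^{2/3}\rceil$ and $\bar\kappa=2q\bar L/L_0$.
\end{proof}

\subsection{A matching lower bound}

We now consider arbitrary randomized methods that know $f,A,b,x^0,\vartheta$ and $\epsilon$, and learn about the cone through two kinds of queries.
\begin{itemize}
\item A \emph{light query} $(x,v)$ costs $1$ and returns $B(x)$, $\nabla B(x)$ and $\nabla^2B(x)v$.
\item A \emph{heavy query} $x$ costs $n$ and returns $B(x)$, $\nabla B(x)$ and $\nabla^2B(x)$.
\end{itemize}
Any $x\in\bR^n$ may be queried, and the answer is ``outside'' if $x\notin\rmint\cK$. All other (measurable) computation is free. A fundamental operation needs at most one light query, and a factorization at most one heavy query. The query cost is therefore a lower bound on $W=N+nF$. The methods of \cite{DS21,HL23} and Algorithm~\ref{alg:main} all fit this model.

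Let $\vartheta_0=800\cdot3201$. Let $\mathcal P$ be the class of instances with $\vartheta=\vartheta_0$ that satisfy Assumption~\ref{asm} with $\beta=1/2$, $L_H=4$, $U_g=U_H=2$ and $\Delta\le2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge14$ and $\epsilon\ln n\le c$. For every randomized method there is an instance in $\mathcal P$ of dimension $n$ on which
\[
\bP\Big(\text{the method outputs an $\epsilon$-FOSP at query cost less than }\frac{cn}{\epsilon\ln n}\Big)\le\frac1{n-2}.
\]
\end{theorem}

The hard instances have a compact feasible set and also satisfy \cite[Assumption~1]{HL23}. For the rest of this subsection, $d=n-2$, and $C_1,C_2,\dots\ge1$ are absolute constants. We need three lemmas. The first shows that a paraboloid whose cross sections change slowly in $\ln t$ keeps a barrier with bounded parameter.

\begin{lemma}\label{lem:parab}
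There is an absolute constant $\eta\in(0,1)$ with the following property. Let $V(\tau)\in\bR^{d\times d}$ be positive definite and $o(\tau)\in\bR^d$, both smooth in $\tau\in\bR$, with $V=I$ and $o=0$ for $\tau\le0$. Suppose that
\begin{equation}\label{slow}
-\eta V\preceq V^{(k)}\preceq\eta V,\qquad\|V^{1/2}o^{(k)}\|\le\eta e^{-\tau/2}\qquad(k=1,2,3).
\end{equation}
For $t>0$ and $y\in\bR^d$, put $\tau=-\ln t$ and
\[
Q(t,y)=t-(y-o(\tau))^TV(\tau)(y-o(\tau)),\qquad\mathcal D=\{(t,y):t>0,\ Q(t,y)>0\}.
\]
Then $\mathcal D$ is convex, $-1600\ln Q$ is a $3200$-self-concordant barrier for its closure, and
\begin{equation}\label{nested}
(t,y)\in\mathcal D,\ t'\ge t\quad\Longrightarrow\quad(t',y)\in\mathcal D.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi=-\ln Q$. Fix $(\bar t,\bar y)\in\mathcal D$, and put $\bar\tau=-\ln\bar t$ and $\bar V=V(\bar\tau)$. Substitute $(t,y)\mapsto(\bar tt,\ o(\bar\tau)+\bar t^{1/2}\bar V^{-1/2}y)$ and divide $Q$ by $\bar t$. This does not affect the differential inequalities to be proved. The function $Q$ keeps its form, with $V$ and $o$ replaced by
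\[
\hat V(\tau)=\bar V^{-1/2}V(\bar\tau+\tau)\bar V^{-1/2},\qquad
\hat o(\tau)=e^{\bar\tau/2}\bar V^{1/2}(o(\bar\tau+\tau)-o(\bar\tau)).
\]
At $\tau=0$ we have $\hat V=I$ and $\hat o=0$, and by \eqref{slow} their first three derivatives have norm at most $\eta$. The fixed point becomes $(1,y)$ with $\|y\|<1$, and $0<Q\le1$ there. Write
\[
Q=t-\|y\|^2+E,\qquad E=-y^T(\hat V-I)y+2y^T\hat V\hat o-\hat o^T\hat V\hat o.
\]
Every term in a derivative of $E$ contains $\hat V-I$, $\hat o$, or a derivative of one of them. Hence $|D^kE[h,\dots,h]|\le C_1\eta\|h\|^k$ at $(1,y)$ for $k=1,2,3$, with $C_1$ independent of $d$. Take $\eta=1/(100C_1)$.

For $h=(h_t,h_y)$, the derivatives $Q_k=D^kQ[h,\dots,h]$ are then
\[
Q_1=h_t-2y^Th_y+e_1,\qquad Q_2=-2\|h_y\|^2+e_2,\qquad Q_3=e_3,\qquad|e_k|\le\|h\|^k/100.
\]
The first identity and the Cauchy--Schwarz inequality give
\[
0.99\|h\|\le|Q_1|+3\|h_y\|\le\sqrt{6.5}\,(Q_1^2/2+2\|h_y\|^2)^{1/2}.
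\]
It follows that $Q_1^2/2-Q_2\ge\|h\|^2/8$. Put $\alpha_1=|Q_1|/Q$ and $\alpha_2=\|h\|/\sqrt Q$. Since $Q\le1$, the derivatives of $\Phi$ along $h$ satisfy
\begin{align*}
\Phi''&=\frac{Q_1^2}{Q^2}-\frac{Q_2}Q\ge\frac{\alpha_1^2}2+\frac{\alpha_2^2}8,\qquad(\Phi')^2=\alpha_1^2\le2\Phi'',\\
|\Phi'''|&=\Big|\frac{2Q_1^3}{Q^3}-\frac{3Q_1Q_2}{Q^2}+\frac{Q_3}Q\Big|\le2\alpha_1^3+6.03\alpha_1\alpha_2^2+0.01\alpha_2^3\le80(\Phi'')^{3/2}.
\end{align*}
These are the inequalities required of $1600\Phi$. Also, $\Phi\to\infty$ at each boundary point of $\mathcal D$: by continuity if $t>0$, and because $Q\le t$ if $t=0$.

The open set $\mathcal D$ is connected, since its sections are ellipsoids centered on a continuous curve. Fix $a\in\mathcal D$. The set of $a'\in\mathcal D$ with $[a,a']\subset\mathcal D$ is nonempty and open. It is also closed in $\mathcal D$. Indeed, $\Phi$ is convex on each such segment, hence at most $\max\{\Phi(a),\Phi(a')\}$ there, and so a limit segment contains no boundary point. Thus $\mathcal D$ is convex. It contains the ray $\{(t,0):t\ge1\}$, so $(1,0)$ is a recession direction, which is \eqref{nested}.
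\end{proof}

The second lemma lets us pass between two very different matrices, using only their convex combinations, on an interval of logarithmic length. Fix a smooth $\chi:\bR\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $C_2$ bound the absolute values of its first three derivatives.

\begin{lemma}\label{lem:cutoff}
For $\Lambda\ge2$ there are $0<T_1\le C_3\ln\Lambda$ and a smooth $\chi_1:\bR\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[T_1,\infty)$, such that
\[
|\chi_1^{(k)}|\le\tfrac\eta3\big(\min\{\chi_1,1-\chi_1\}+\Lambda^{-2}\big)\qquad(k=1,2,3).
\]
\end{lemma}

\begin{proof}
The logistic function $l(\theta)=1/(1+\Lambda^2e^{-\theta})$ has $|l^{(k)}|\le l(1-l)$ for $k=1,2,3$. With $T_0=4\ln\Lambda$, we have $l\le e\Lambda^{-2}$ on $(-\infty,1]$ and $1-l\le e\Lambda^{-2}$ on $[T_0-1,\infty)$. Let $\tilde l$ equal $\chi l$ on the first interval, $1-\chi(T_0-\theta)(1-l)$ on the second, and $l$ in between. It is smooth, and Leibniz's rule gives $|\tilde l^{(k)}|\le C_4(\min\{\tilde l,1-\tilde l\}+\Lambda^{-2})$. Take $\chi_1(\theta)=\tilde l(\eta\theta/(3C_4))$ and $T_1=3C_4T_0/\eta$.
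\end{proof}

The third lemma says that the kernel of a singular Wishart matrix is hard to approach. It is a variant of the matrix-vector lower bound of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20}; see also \cite{C23}. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:wishart}
Let $d\ge12$, let $Y\in\bR^{d\times(d+1)}$ have independent standard normal entries, and let $S=Y^TY$. Suppose that a deterministic procedure adaptively chooses at most $d/2$ vectors $w$ and observes the products $Sw$. For $\alpha>0$, the probability that one of these vectors has $w^TSw<\alpha\|w\|^2$ is at most $256\sqrt{\alpha d}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=2^{20}d^3$, take $\chi_1$ and $T_1$ from Lemma~\ref{lem:cutoff}, and put
\[
\chi_2(\theta)=\chi(\theta-T_1),\quad T=T_1+1+2\ln(C_2\Lambda/\eta),\quad p=e\sqrt{\vartheta_0}\,\epsilon,\quad M=\lfloor1/(pT)\rfloor.
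\]
Since $1<T\le C_5\ln n$, a small enough $c$ ensures that $p<1$, $M\ge1$ and $Md/12\ge cn/(\epsilon\ln n)$.

\medskip\noindent\emph{Step 1: a random domain.}
Call $Y=[\xi,X]$, with $\xi\in\bR^d$ and $X\in\bR^{d\times d}$, \emph{regular} if $\|Y\|^2\le\Lambda$ and $\|X^{-1}\|^2\le\Lambda$. For standard normal $Y$, the first condition fails with probability at most $d(d+1)/\Lambda$. The reciprocal norm of each row of $X^{-1}$ is distributed as the absolute value of a standard normal variable, so the second fails with probability at most $d\sqrt{d/\Lambda}$. Thus $Y$ is regular with probability at least $1/2$.

Let $Y_j=[\xi_j,X_j]$, $j=1,\dots,M$, be independent standard normal matrices conditioned to be regular. Put $V_0=I$, $o_0=0$, and
\[
S_j=Y_j^TY_j,\qquad V_j=X_j^TX_j,\qquad a_j=\sqrt\Lambda\,e^{-jT/2},\qquad o_j=o_{j-1}-a_jX_j^{-1}\xi_j.
\]
For $\tau=(j-1)T+\theta$ with $\theta\in[0,T]$, define
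\[
V(\tau)=V_{j-1}+\chi_1(\theta)(V_j-V_{j-1}),\qquad o(\tau)=o_{j-1}+\chi_2(\theta)(o_j-o_{j-1}).
\]
Extend both functions by constants outside $[0,MT]$. They are smooth.

We check \eqref{slow}. Since $\Lambda^{-1}I\preceq V_j\preceq\Lambda I$ for all $j$,
\[
\pm V^{(k)}\preceq\tfrac\eta3\big(\min\{\chi_1,1-\chi_1\}+\Lambda^{-2}\big)(V_{j-1}+V_j)\preceq\tfrac\eta3(V+2V)=\eta V.
\]
The derivatives of $o$ vanish unless $\theta\in[T_1,T_1+1]$. There $V=V_j$ and $\tau\le jT-2\ln(C_2\Lambda/\eta)$, so
\[
\|V^{1/2}o^{(k)}\|\le C_2a_j\|\xi_j\|\le C_2\Lambda e^{-jT/2}\le\eta e^{-\tau/2}.
\]
Let $Q$ and $\mathcal D$ be as in Lemma~\ref{lem:parab}. We have $\chi_1=1$ wherever $\chi_2\ne0$. Hence, for $\theta=\tau-(j-1)T$ in a neighborhood of $[0,T)$ and for $\theta=T$,
\begin{equation}\label{Qform}
Q(t,y)=t-(1-\chi_1(\theta))(y-o_{j-1})^TV_{j-1}(y-o_{j-1})-\chi_1(\theta)\,w^TS_jw,\qquad
w=\begin{pmatrix}a_j\chi_2(\theta)\\ y-o_{j-1}\end{pmatrix}.
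\end{equation}

\medskip\noindent\emph{Step 2: the instance.}
The set $\mathcal D_2=\mathcal D\cap\{t<2\}$ is bounded, since \eqref{nested} gives $\|y\|^2<2$ on it. The function $B_0=-1600\ln Q-\ln(2-t)$ is a $\nu$-self-concordant barrier for its closure, with $\nu=3201$. Write $x=(s,t,y)\in\bR^n$, and let $\cK$ be the closure of $\{x:s>0,\ (t/s,y/s)\in\mathcal D_2\}$. By \cite[Proposition~5.1.4]{NN94}, for any $\nu$-self-concordant barrier $B_0$ the function
\[
B(x)=400\big(B_0(t/s,y/s)-2\nu\ln s\big)
\]
is an $800\nu$-logarithmically homogeneous self-concordant barrier for this conic hull. Our instance is
\[
\min\{f(x)=t^p:\ s=1,\ x\in\cK\},\qquad x^0=(1,1,0).
\]

We have $B(x^0)=0$ and $f(x^0)=1$. On $\Oo$ we have $f\ge0$ and $B\ge-400\cdot1601\ln2\ge-\vartheta_0$. So Assumption~\ref{asm}(a) holds with $\bar\mu=1/\vartheta_0\ge\epsilon/\sqrt{\vartheta_0}$, $\underline\phi=-1$ and $\Delta=2$. Since $\cK\subset\{t\ge0\}$, Lemma~\ref{lem:barrier}(ii) implies that the $t$-component of any vector $h$ satisfies $|h_t|\le t\|h\|_x$. On $\Oo$ this gives $\|\nabla f\|_x^*\le pt^p\le2$ and $\|\nabla^2f\|_x^*\le p(1-p)t^p\le2$. If $\|x'-x\|_x\le1/2$, then $t'\ge t/2$, and
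\[
\|\nabla^2f(x')-\nabla^2f(x)\|_x^*\le p(1-p)(2-p)(t/2)^{p-3}t^2|t'-t|\le4\|x'-x\|_x.
\]
Hence the instance is in $\mathcal P$.

There are feasible points with $t$ arbitrarily small. By Proposition~\ref{prop:nec}, every $\epsilon$-FOSP thus has $pt^p\le\sqrt{\vartheta_0}\,\epsilon=p/e$, that is,
\begin{equation}\label{deep}
\ln(1/t)\ge1/p\ge MT.
\end{equation}

\medskip\noindent\emph{Step 3: gates.}
A point violating $0<t<2s$ is outside for every instance, so we may assume that no such point is queried or output. For the other points, put $\tau(x)=\ln(s/t)$. Say that $x$ \emph{passes gate $j$} if $\tau(x)\ge jT$ and $(e^{-jT},y/s)\in\mathcal D$. By \eqref{nested} and \eqref{Qform}, the following hold.
\begin{enumerate}[(G1)]
\item Whether $x$ passes gate $j$ is determined by $Y_1,\dots,Y_j$. If it does, it passes all earlier gates.
\item Every $x\in\rmint\cK$ with $\tau(x)\ge jT$ passes gate $j$. Consequently, if $x$ does not pass gate $j$, the answer to a query at $x$ is determined by $Y_1,\dots,Y_j$.
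\item A point with $\tau(x)\ge jT$ passes gate $j$ if and only if $w=(a_j,y/s-o_{j-1})$ satisfies $w^TS_jw<e^{-jT}=a_j^2/\Lambda$. In that case $w^TS_jw<\|w\|^2/\Lambda$.
\end{enumerate}

Fix the random seed of the method. Modify it so that it halts with output $x^0$ rather than let its cost reach $Md/12$, and so that it also halts on any sequence of answers for which it is undefined. Regard the output as a last, free query. Let $k_0=1$, and let $k_j$ be the index of the first query that passes gate $j$, with $k_j=\infty$ if there is none. By (G1), $k_0\le k_1\le\dots\le k_M$. Call $j$ \emph{cheap} if $k_j<\infty$ and the queries with indices in $[k_{j-1},k_j)$ cost less than $d/6$ in total.

\medskip\noindent\emph{Step 4: each $j$ is cheap with probability at most $1/(2d)$.}
Condition on $Y_1,\dots,Y_{j-1}$. We simulate the method using only products with $S_j$. By (G1) and (G2), no product is needed to answer the queries before $k_{j-1}$ or to recognize that index. From query $k_{j-1}$ on, there are three cases.
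\begin{itemize}
\item If $\tau(x)<(j-1)T$, the answer is known.
\item Let $(j-1)T\le\tau(x)<jT$. If the query is heavy, stop. Otherwise it is a light query $(x,v)$. By \eqref{Qform}, the function $Q(t/s,y/s)$ depends on $Y_j$ near $x$ only through $w(x)^TS_jw(x)$, where $w(\cdot)$ is a known smooth map. The value and gradient of this expression, and the product of its Hessian with $v$, are determined by $S_jw(x)$ and $S_jDw(x)[v]$. So two products answer the query.
\item If $\tau(x)\ge jT$, use one product to test (G3). Stop if $x$ passes gate $j$. Otherwise answer ``outside'', which is correct by (G2).
\end{itemize}
The simulation also stops rather than exceed $d/2$ products.

If $j$ is cheap, the queries in $[k_{j-1},k_j)$ are light and number fewer than $d/6$. The simulation then processes query $k_j$ within $d/3+1\le d/2$ products, and its last vector has $w^TS_jw<\|w\|^2/\Lambda$. For unconditioned $Y_j$, Lemma~\ref{lem:wishart} bounds the probability of producing such a vector by $256\sqrt{d/\Lambda}=1/(4d)$. Conditioning on regularity at most doubles this probability.

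\medskip\noindent\emph{Step 5: conclusion.}
If the output is an $\epsilon$-FOSP, then $k_M<\infty$ by \eqref{deep} and (G2). The intervals $[k_{j-1},k_j)$ are disjoint and the total cost is below $Md/12$, so more than $M/2$ indices are cheap. By Step 4 and Markov's inequality, this has probability at most $1/d$. The bound holds for every seed. Averaging over the seed, we obtain one instance on which the randomized method succeeds at cost below $Md/12$ with probability at most $1/d$.
\end{proof}

We finally combine the upper and lower bounds.

\begin{corollary}\label{cor}
Consider methods in the above model that find an $(\epsilon,\sqrt\epsilon)$-SOSP with probability at least $2/3$ on every instance in $\mathcal P$, and let $\epsilon$ be sufficiently small.
\begin{enumerate}[{\rm (i)}]
\item Fix $a>7/4$. Among the methods with $N=\tO(\epsilon^{-a})$ in all dimensions, the least worst-case number of factorizations is $\Theta(\epsilon^{-1}/\ln\epsilon^{-1})$.
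\item For $\epsilon^{-1}\le n\le e^{c/\epsilon}$, the least worst-case total cost is $\Theta(n/(\epsilon\ln n))$.
\item For $\epsilon^{-3/4}\le n\le\epsilon^{-1}$, it is $n/\epsilon$ up to logarithmic factors.
\end{enumerate}
Each of these orders is attained by Algorithm~\ref{alg:main}.
\end{corollary}

\begin{proof}
(i) For the upper bound, apply Theorem~\ref{thm:oper}(i) with $R=\lceil(a-7/4)\log_3\epsilon^{-1}\rceil$. For the lower bound, take $n=\lceil\epsilon^{-a}\rceil$. Then $N=o(n/(\epsilon\ln n))$, so Theorem~\ref{thm:lower} forces $F=\Omega(1/(\epsilon\ln n))$.

(ii) The lower bound is Theorem~\ref{thm:lower}. Theorem~\ref{thm:oper}(i) with $R=\lceil\frac15\log_3n\rceil$ gives $nF=\cO(n+n/(\epsilon\ln n))$ and $N=\tO(n^{1/5}\epsilon^{-7/4})=\tO(n^{19/20}\epsilon^{-1})$. All hidden logarithms are $\cO(\ln n)$, and $\epsilon\ln n\le c$. So both terms are $\cO(n/(\epsilon\ln n))$.

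(iii) In this range $n^{1/3}\epsilon^{-3/2}\le n\epsilon^{-1}$. Apply Theorems~\ref{thm:oper}(ii) and~\ref{thm:lower}.
\end{proof}

\begin{remark}
The lower bound concerns cones given by a barrier oracle. It does not exclude further savings for a particular cone such as $\bR^n_+$. We do not claim that the factor $\sqrt\vartheta$ in $K_1$ is optimal, nor that the total cost is optimal for $n<\epsilon^{-3/4}$.
\end{remark}

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:wishart}}\label{app}

We use the conditioning argument of \cite{BHSW20}, followed by a change of measure to a nonsingular Wishart matrix.

Let $k=\lfloor d/2\rfloor$. By orthogonalizing and adding queries, we may assume that the procedure queries orthonormal vectors $v_1,\dots,v_k$ whose span contains all the original vectors. It suffices to bound the probability of the event $\mathcal E$ that the matrix $(v_i^TSv_j)_{i,j\le k}$ has an eigenvalue below $\alpha$. This event is determined by the answers. For $r\ge d$, let $\bP_r$ denote probability when $Y$ has $r$ rows and $d+1$ columns.

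Put $\Sigma_0=S$, $\alpha_i=v_i^T\Sigma_{i-1}v_i$ and $\Sigma_i=\Sigma_{i-1}-\Sigma_{i-1}v_iv_i^T\Sigma_{i-1}/\alpha_i$. We claim that, given the first $i$ answers, $S-\Sigma_i$ is known and $\Sigma_i$ is a standard Wishart matrix with $r-i$ degrees of freedom on $\{v_1,\dots,v_i\}^\perp$. This is clear for $i=0$. Assume it for $i-1$. By a fixed rule, complete $v_i$ to an orthonormal basis of $\{v_1,\dots,v_{i-1}\}^\perp$. In this basis $\Sigma_{i-1}$ is distributed as $[g,U]^T[g,U]$, where $[g,U]$ is standard normal with $r-i+1$ rows. Then
\[
\alpha_i=\|g\|^2,\qquad\Sigma_{i-1}v_i=(\alpha_i,\sqrt{\alpha_i}\,b_i),\qquad b_i=\frac{U^Tg}{\|g\|},\qquad\Sigma_i=U^T\Big(I-\frac{gg^T}{\|g\|^2}\Big)U.
\]
By rotation invariance, $\alpha_i$, $b_i$ and $\Sigma_i$ are independent. They are, respectively, chi-square with $r-i+1$ degrees of freedom, standard normal, and Wishart with $r-i$ degrees of freedom. Given the past, observing $Sv_i$ is equivalent to observing $(\alpha_i,b_i)$. This proves the claim.

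The answers are therefore a function, not depending on $r$, of the independent variables $\alpha_i,b_i$, $i\le k$. Only the laws of the $\alpha_i$ depend on $r$. With $r_i=d-i+1$, the likelihood ratio of these variables under $\bP_d$ and $\bP_{d+4}$ is $\mathcal L=\prod_ir_i(r_i+2)/\alpha_i^2$. Since $\bE_d\,\alpha_i^{-2}=1/((r_i-2)(r_i-4))$,
\[
\bE_{d+4}\mathcal L^2=\bE_d\mathcal L=\prod_{i=1}^k\frac{r_i(r_i+2)}{(r_i-2)(r_i-4)}\le\Big(\prod_{i=1}^k\frac{r_i}{r_i-4}\Big)^2\le\Big(\frac d{d-k-3}\Big)^8\le4^8.
\]
Here the product telescopes, and $d-k-3\ge d/4$ because $d\ge12$.

Under $\bP_{d+4}$ the matrix $S$ is invertible, and each $1/(S^{-1})_{jj}$ is chi-square with four degrees of freedom. Thus $\bE_{d+4}\,{\rm tr}\,S^{-1}=(d+1)/2\le d$. The event $\mathcal E$ implies ${\rm tr}\,S^{-1}>1/\alpha$, so $\bP_{d+4}(\mathcal E)\le\alpha d$. By the Cauchy--Schwarz inequality,
\[
\bP_d(\mathcal E)\le\big(\bP_{d+4}(\mathcal E)\,\bE_{d+4}\mathcal L^2\big)^{1/2}\le256\sqrt{\alpha d}.
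\]
This completes the proof.\qed

\end{document}
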